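\documentclass[a4paper,10pt]{scrartcl}
\usepackage{amsthm,amsmath,amssymb,booktabs,a4wide}
\usepackage{natbib}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}

\begin{document}

\begin{center}
\LARGE Exact molecule counting under photobleaching:\\ The photon budget of an antibunching microscope
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A fluorescent molecule delivers a limited number of photons before it bleaches. We ask how large this photon budget must be in order to count a cluster of at most $n$ molecules exactly, with prescribed confidence. In our model the molecules are independent and do not blink, there is no background, and the data are the numbers of detectors that click after each pulse. The individual brightnesses and bleaching rates are unknown, but lie in fixed known intervals. Suppose that the brightnesses may differ by a factor $\rho\ge2\sqrt2$. With weak pulses, the necessary and sufficient budget is of order $n^3\log n$. Photon coincidences in the absence of bleaching need at least order $n^3$ photons per molecule. We show that bleaching steps and coincidences together do polynomially better: with pulses of constant strength and order $n$ detectors, the necessary and sufficient budget is of order $n^{8/3}\log n$. More generally, for large $n$ we determine the budget for every number $m\ge2$ of detectors and every bound on the pulse strength that keeps detection probabilities at most $1/2$. The result is sharp up to constants if $\rho\ge2\sqrt2$, and up to a factor $\log n$ for every other $\rho>1$. The upper bounds are attained by an explicit hybrid procedure. The lower bounds hold for all estimators and all adaptive choices of the pulse strengths.
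\end{abstract}

\textit{AMS classification numbers:} 62C20, 62P35, 60G55.

\section{Introduction}

\subsection{Fluorescence microscopy with finitely many photons}

An image of a fluorescent cluster does not show how many molecules it contains, because many dim molecules look like a few bright ones. Two physical effects are commonly used to remove this ambiguity. The first is \textit{antibunching}: a molecule emits at most one photon per excitation pulse, so photon coincidences carry information about the number of emitters (\citet{t10,t15}). The second is \textit{photobleaching}: every molecule eventually goes dark, and the intensity then drops by one step (\citet{ui07}). See \citet{gyh18} for a review of both.

\citet{pwktm} put antibunching microscopy on a statistical footing. They segment the image and give simultaneous asymptotic confidence intervals for the counts in the segments, which they call a molecular map. Their theory assumes that the molecules in a segment are equally bright and never bleach, and it lets the numbers of pulses and detectors tend to infinity. They also point out that the number of pulses a sample tolerates is the main limit on precision, and they leave a model with bleaching to future work.

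Once bleaching is modelled, a longer measurement no longer improves the precision indefinitely. The resource is the \textit{photon budget} $B$, the order of the number of photons that one molecule delivers in its lifetime. This paper determines how many molecules can be counted with a given budget.

\subsection{Towards the limits of molecule counting}

For coincidence measurements without bleaching, \citet{li23} compute Cram\'er--Rao bounds for several species of emitters. \citet{z26} finds by simulation the number of pulses needed to count two to five dipoles of unequal brightness. \citet{r26} calibrate counts across many similar clusters and quantify the bias caused by unequal brightness.

For bleaching traces there are many step detection algorithms, see e.g.\ \citet{ts16}, \citet{h21} and \citet{g26}. \citet{s20} model the traces of switching fluorophores by Markov chains. The idea of using two effects in one experiment is also established. \citet{w02} followed photon coincidences along fluorescence trajectories, and \citet{sw21} combined intensity fluctuations with bleaching.

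We are not aware of earlier matching upper and lower bounds for counting under a finite photon budget, with or without coincidences. In particular, it seems to have been unknown whether a combination of the two effects can change the order of the budget.

\subsection{Our approach}\label{sec:approach}

We first give a heuristic explanation, ignoring logarithms. Measure the light dose so that a molecule survives for a dose of order one. Let $w_j$ be the relative brightnesses, and let $r$ be the order of the number of photons detected per pulse.

The intensity measures $\sum_jw_j$, summed over the unbleached molecules. It separates two bleaching events if their distance exceeds $\delta_1\approx n/B$. Hence about $n^2\delta_1=n^3/B$ pairs of events merge into single steps. If two dim molecules can be as bright as one bright molecule, the height of a step does not reveal such a merger. Step counting then needs $B\approx n^3$.

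Coincidences measure $\sum_jw_j^2$, with the much coarser resolution $\delta_2\approx n^3/(rB)$. We use them to check the steps. A step of height $H$ lowers $\sum_jw_j^2$ by $H^2$ if it is caused by one molecule, and by $H^2-2ww'$ if it is caused by two molecules of brightness $w$ and $w'$. Therefore the \textit{deficit}
\[
\sum_{\text{steps still to come}}(\text{height})^2\;-\sum_{\text{unbleached molecules}}w_j^2
\]
is a second staircase, which jumps only at the mergers. It has far fewer jumps than the first, so the coarse resolution can suffice. Counting these jumps fails when two mergers occur within $\delta_2$ of each other. The expected number of such events is $n^4\delta_1^2\delta_2\approx n^9/(rB^3)$. This suggests the budget $n^3/r^{1/3}$, which is $n^{8/3}$ for $r\approx n$.

This last failure cannot be avoided. Consider three neighbouring steps, caused by molecules of brightness
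\begin{equation}\label{eq:pattern}
\{2\},\ \{2\},\ \{\sqrt2,\sqrt2\}\qquad\text{or}\qquad\{1,1\},\ \{1,1\},\ \{2\sqrt2\}.
\end{equation}
The step heights agree, and both sums of squares equal $12$. Yet the first pattern has four molecules and the second has five.

\subsection{Our contribution}

Our procedure has three steps.
\begin{description}
\item[S1:] \textbf{Segmentation.} Divide the trace into plateaus and transitions, and estimate the heights of the transitions.
\item[S2:] \textbf{Hybridization.} Estimate the deficit from these heights and the coincidences, and segment it in the same way.
\item[S3:] \textbf{Counting.} Add the number of mergers found in S2 to the number of transitions found in S1.
\end{description}
We prove that it is minimax optimal in the following sense. Consider at most $n$ independent molecules without blinking or background, with relative brightnesses in $[1,\rho]$ and bleaching rates in $[1,\Lambda]$, where $\rho$ and $\Lambda$ are fixed and known. Let there be $m\ge2$ detectors, let $p\le1/(2\rho)$ be the largest available detection probability per pulse for a molecule of brightness $1$, and put $r=\min\{m,np\}$. If $\rho\ge2\sqrt2$, then for large $n$ the budget that is necessary and sufficient for an exact count with prescribed probability is of order
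\begin{equation}\label{eq:intro}
n^3\log n\,\left(1+\frac{r\log n}{\log(e+r\log n)}\right)^{-1/3},
\end{equation}
uniformly in $m$ and $p$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For fixed $p$ and $m\ge n$ this is $n^{8/3}\log n$.

For every other $\rho>1$ we determine the budget up to a factor $\log n$. Table~\ref{tab} lists the exponents. Coincidences can improve the exponent precisely when $\rho\ge2$.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Brightness range & $r$ bounded & $r$ of order $n$\\
\midrule
$1+\frac1k\le\rho<1+\frac1{k-1}$, \ $k\ge2$ & $2+1/k$ & $2+1/k$\\
$2\le\rho<1+2/\sqrt3$ & $3$ & $23/9$\\
$1+2/\sqrt3\le\rho<1+\sqrt2$ & $3$ & $18/7$\\
$1+\sqrt2\le\rho<2\sqrt2$ & $3$ & $13/5$\\
$\rho\ge2\sqrt2$ & $3$ & $8/3$\\
\bottomrule
\end{tabular}
\caption{\footnotesize The exponent of $n$ in the minimal photon budget for exact counting.}
\label{tab}
\end{table}

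Section~\ref{sec:model} introduces the model and Section~\ref{sec:seg} the procedure. Section~\ref{sec:count} states the main results, which are discussed in Section~\ref{sec:disc}. The proofs are in the appendix.

\section{Modelling, notation and prerequisites}\label{sec:model}

Fix $\rho>1$ and $\Lambda\ge1$. A \textit{specimen} consists of $N\le n$ molecules with relative brightnesses $w_j\in[1,\rho]$ and bleaching rates $\lambda_j\in[1,\Lambda]$. The number $N$ and all $w_j,\lambda_j$ are unknown. The microscope has $m\in\{2,3,\dots,\infty\}$ detectors and a maximal pulse strength $p\in(0,1/(2\rho)]$. The photon budget is $B\ge1$. The parameters $n,\rho,\Lambda,m,p,B$ are known.

The strength $u_i\in(0,p]$ of the $i$th pulse may depend on all earlier observations. The \textit{dose} applied before this pulse is $\tau_i=(u_1+\dots+u_{i-1})/B$.

\begin{ass}\label{ass}
The molecules have independent bleaching times $T_j$, exponentially distributed with rates $\lambda_j$. Molecule $j$ is \textit{active} at dose $\tau$ if $T_j>\tau$. In pulse $i$, given the bleaching times and the past, each molecule that is active at $\tau_i$ independently delivers one photon with probability $u_iw_j$, and none otherwise. The photons hit independent, uniformly chosen detectors. We observe the number $Y_i$ of detectors that are hit. For $m=\infty$, $Y_i$ is the number of photons.
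\end{ass}

For a single pulse this is the model of \citet{pwktm} at one scan position, with the point spread function absorbed into $w_j$. Molecule $j$ delivers about $Bw_j/\lambda_j$ photons on average. We study the minimax error probability
\[
\mathcal R(B)=\inf_{\text{pulse rules},\ \widehat N}\ \sup_{\text{specimens}}\ \P\big(\widehat N\ne N\big),
\]
where $\widehat N$ may use the whole sequence $(Y_i)$. The function $\mathcal R$ is non-increasing. Indeed, a budget $B'>B$ simulates the budget $B$ if pulse $i$ is followed by pulses of total strength $u_i(B'/B-1)$ whose outcomes are ignored.

Throughout we write
\[
r=\min\{m,np\},\qquad L=\log n,\qquad \ell=\log(e+rL),\qquad g=1+rL/\ell .
\]
For large $n$, and an absolute constant $C$,
\begin{equation}\label{eq:g}
r/2\le g\le n,\qquad \log g\le\ell\le C(1+\log g),\qquad \ell\le1.1\,L.
\end{equation}
The brightness range enters through
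\begin{equation}\label{eq:k}
k=\begin{cases}\big\lceil 1/(\rho-1)\big\rceil,&1<\rho<2,\\[2pt]
\big\lceil 4/\max\{(\rho-1)^2,\ \rho^2-4\}\big\rceil,&\rho\ge2,\end{cases}
\qquad\text{and}\qquad \kappa=\frac{k}{2k+1}.
\end{equation}
For $\rho\ge2$ we have $1\le k\le4$ and $1/3\le\kappa\le4/9$. Moreover, $k=1$ if and only if $\rho\ge2\sqrt2$.

Our procedure uses pulses of constant strength $u=c_0r/n$, where $c_0\in(0,1]$ is small and depends only on $\rho$. Thus $u\le p$ and $nu/m\le c_0$, so the detectors do not saturate. Define
\[
v_j=-\frac mu\log\Big(1-\frac{uw_j}m\Big),\qquad S(\tau)=\sum_{j:\,T_j>\tau}v_j,\qquad Q(\tau)=\sum_{j:\,T_j>\tau}v_j^2,\qquad F(s)=\frac mu\big(1-e^{-us/m}\big).
\]
For $m=\infty$ all formulas are read as limits. Note that $w_j\le v_j\le\min\{2\rho,\ w_j+\rho^2/n\}$. For the outcomes $Y,Y'$ of two pulses put
\begin{equation}\label{eq:U}
U=\frac{Y+Y'}2-\frac{YY'}m-\frac{(Y-Y')^2}2 .
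\end{equation}
This statistic estimates the amount by which the variance of $Y$ falls short of the binomial variance. That quantity was introduced as a signature of nonclassical light by \citet{sva12}.

\begin{lem}\label{le:moments}
Condition on the bleaching times. Let $Y,Y'$ come from two pulses of strength $u$ with the same active molecules, and put $\mu=nu$. With constants depending only on $\rho$:
\begin{enumerate}
\item[(i)] $\E Y=uF(S)$, and $\log\E e^{s(Y-\E Y)}\le\rho\mu s^2$ for $|s|\le1$.
\item[(ii)] $\E U=(1-1/m)\,u^2e^{-2uS/m}\,(Q+O(c_0))$.
\item[(iii)] $\Var U\le C\mu^2$ and $\E(U-\E U)^4\le C(\mu^2+\mu^4)$.
\end{enumerate}
\end{lem}

In view of (i), we call $F^{-1}(\bar Y/u)$ the \textit{level estimate} of a set of pulses with average outcome $\bar Y$. If $\bar Y=m$, we set it to $0$.

\section{Segmentation}\label{sec:seg}

We segment both staircases by the same elementary rule. It is a single-scale version of the local tests used in change point analysis, cf.\ \citet{fms14}.

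\begin{lem}\label{le:stairs}
Consider the cells $((b-1)\delta,b\delta]$, $1\le b\le b_{\max}$. Let $G$ be a non-increasing, right-continuous step function whose jumps have size at least $1$ and lie in the cells $2,\dots,b_{\max}-1$. Let $d_b\in[G(b\delta),G((b-1)\delta)]$, and suppose that $\hat d_{b-1}-\hat d_{b+1}$ differs from $d_{b-1}-d_{b+1}$ by less than $1/2$ for $1<b<b_{\max}$. Flag such a cell $b$ if $\hat d_{b-1}-\hat d_{b+1}>1/2$, and call a maximal block of consecutive flagged cells a \emph{run}.

Then every jump lies in a flagged cell, and every flagged cell contains a jump or is adjacent to a cell that does. In particular, every run contains a jump, a run with $j$ jumps has at most $3j$ cells, and consecutive jumps in a run are less than $4\delta$ apart.
\end{lem}

The procedure involves a small tolerance $\eta$ and large constants $A_1,A_2$, all depending only on $\rho$. They are chosen in Appendix~\ref{app:upper}.

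\subsection{Bleaching steps}

Group the pulses into \textit{bins} of $t_1=4\lceil A_1nL/u\rceil$ pulses. A bin corresponds to the dose $\delta_1=t_1u/B$, and we record $\lceil3L/\delta_1\rceil$ bins. Let $\widehat S_b$ be the level estimate of the first half of bin $b$. Flag the bins as in Lemma~\ref{le:stairs}, with $\hat d_b=\widehat S_b$. We call the runs \textit{transitions}, and the maximal blocks of unflagged bins \textit{plateaus}.

For each plateau, compute one level estimate from the second halves of all its bins. For a transition $a$, let $\widehat H_a$ be the estimate of the preceding plateau minus that of the following one. Let $\theta_a$ be the dose at the right end of the transition.

\subsection{Hybridization}

This step is used only if $\rho\ge2$. Group the bins into \textit{windows} of
\[
t_2=t_1\big\lceil A_2n^2\ell/(u^2t_1)\big\rceil
\]
pulses. A window corresponds to the dose $\delta_2=t_2u/B$, and we use the first $\lceil2\ell/\delta_2\rceil$ windows. Split the second half of every unflagged bin $b$ into pairs of pulses. For each pair compute
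\begin{equation}\label{eq:Qhat}
\sum_{a\text{ after bin }b}\widehat H_a^2\;-\;\widehat Q,\qquad\text{where}\qquad \widehat Q=\frac{e^{2u\widehat S_b/m}}{(1-1/m)\,u^2}\;U .
\end{equation}
Let $\hat d_q$ be the average of \eqref{eq:Qhat} over all these pairs in window $q$. It estimates the deficit. Flag the windows as in Lemma~\ref{le:stairs}.

It remains to assign a \textit{number of mergers} to each run of windows. If $\rho\ge2\sqrt2$, this number is simply $1$. If $2\le\rho<2\sqrt2$, let the run consist of the windows $q_1,\dots,q_2$, and put $\hat e=\hat d_{q_1-1}-\hat d_{q_2+1}$. Consider the transitions with $\theta_a$ in the run. An \textit{explanation with $j$ mergers} assigns two brightnesses from $[1,\rho]$ to each of $j$ of these transitions, and one to each of the others, such that
\begin{itemize}
\item the brightnesses assigned to transition $a$ add up to $\widehat H_a$, up to an error of $2\eta$;
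\item twice the sum of the products of the $j$ pairs equals $\hat e$, up to an error of $2\eta$.
\end{itemize}
The number of mergers is the least $j\le k$ for which an explanation exists. Whenever a step of the procedure is undefined, the output is arbitrary.

\section{Statistical molecule counting}\label{sec:count}

Let $g_0$ be a large constant. We define $\widehat N$ as follows.
\begin{itemize}
\item If $\rho\ge2$ and $g>g_0$, then $\widehat N$ is the number of transitions plus the total number of mergers.
\item If $\rho\ge2$ and $g\le g_0$, then $\widehat N$ is the number of transitions.
\item If $\rho<2$, then $\widehat N=\sum_aj_a$, where $j_a\in\{1,\dots,k\}$ minimizes the distance from $\widehat H_a$ to $[j_a,j_a\rho]$.
\end{itemize}
The critical budget is
\begin{equation}\label{eq:Bstar}
B^*=\begin{cases}n^{2+1/k}\log n,&1<\rho<2,\\ n^3g^{-\kappa}\log n,&\rho\ge2.\end{cases}
\end{equation}
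For $\rho\ge2\sqrt2$ this is \eqref{eq:intro}. In the following results Assumption~\ref{ass} is in force and $\alpha\in(0,1)$ is fixed. The positive constants $c,C,g_0,n_*$ depend only on $\alpha,\rho,\Lambda$. The statements hold for all $n\ge n_*$, $2\le m\le\infty$ and $0<p\le1/(2\rho)$.

\begin{thm}[Sufficient budget]\label{thm:upper}
If $B\ge CB^*$, then $\mathcal R(B)\le\alpha$.
\end{thm}

The proof shows that $\widehat N$ achieves this when $B$ is a suitable constant multiple of $B^*$. A larger budget is reduced to this case as in Section~\ref{sec:model}. No adaptive choice of the pulses is needed.

\begin{thm}[Necessary budget]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] If $\rho\ge2\sqrt2$ and $B\le cB^*$, then $\mathcal R(B)\ge1-\alpha$.
\item[(b)] If $\rho>1$ and $B\le cB^*/\log n$, then $\mathcal R(B)\ge1-\alpha$.
\end{enumerate}
Both statements remain true if all bleaching rates are known to equal $1$.
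\end{thm}

For comparison, we record what happens if either of the two physical assumptions of \citet{pwktm} is imposed.

\begin{prop}\label{prop}
\leavevmode
\begin{enumerate}
\item[(a)] Restrict the specimens to those in which all $w_j$ have a common unknown value in $[1,\rho]$. Then the minimax error probability is at most $\alpha$ for $B\ge Cn^2$, and at least $1-\alpha$ for $B\le cn^2$.
\item[(b)] Let $\rho\ge2\sqrt2$. Suppose that the molecules do not bleach, and that the pulses are restricted by $\sum_iu_i\le B$ instead. If $B\le cn^3$, the minimax error probability is at least $1/3$.
\end{enumerate}
\end{prop}

\begin{rem}
\leavevmode
\begin{itemize}
\item[(i)] Let $\rho\ge2\sqrt2$. For weak pulses, $np\le1/\log n$, the critical budget is of order $n^3\log n$. For fixed $p$ and a fixed number of detectors, it is of order $n^3(\log n)^{2/3}(\log\log n)^{1/3}$. If $r$ is at least a fixed positive power of $n$, it is of order $n^3r^{-1/3}\log n$. So the gain is the cube root of the number of detectors, until that number reaches $np$.
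\item[(ii)] By (i) and Proposition~\ref{prop}(b), both coincidences and bleaching are needed to get below order $n^3$ when $\rho\ge2\sqrt2$.
\item[(iii)] Suppose that a sample has a fixed number $M$ of segments, each of which can be illuminated on its own and satisfies our assumptions. Theorem~\ref{thm:upper} with $\alpha/M$ in place of $\alpha$ gives a molecular map in which all counts are exact with probability at least $1-\alpha$.
\item[(iv)] If all molecules have the same position, moving or reshaping the focus only changes the pulse strength. Theorem~\ref{thm:lower} therefore also covers adaptive scanning, in the worst case over the positions.
\end{itemize}
\end{rem}

\section{Discussion and outlook}\label{sec:disc}

\subsection{Summary}

Within our model, bleaching turns exact counting into a problem with a definite photon cost. The cost is of order $n^2$ for equally bright molecules, and its exponent increases in jumps with the brightness range. Coincidences can lower the exponent once two dim molecules can imitate a bright one. They do so by detecting the bleaching steps that the intensity trace cannot separate. With pulses of constant strength and order $n$ detectors, the exponent never exceeds $8/3$, however large the fixed brightness range is.

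\subsection{Future work}

For $\rho<2\sqrt2$ our bounds differ by a factor $\log n$. Our constants are not optimized, and we have not tested the procedure on simulated or measured data. We therefore make no claim about the gain for a particular instrument. Background, blinking and interactions between molecules lie outside the model. So do spectral, polarization and lifetime information, to which the lower bounds do not apply. Finally, it would be useful to know the optimal length of confidence intervals for $N$ below the critical budget.

\appendix
\section{Proofs}

Throughout, $n$ is sufficiently large, and $c,C$ denote positive constants that may change from line to line. They never depend on $n,m,p,B$ or on the specimen.

\subsection{Proofs of Lemmas~\ref{le:moments} and~\ref{le:stairs}}

\begin{proof}[Proof of Lemma~\ref{le:moments}]
For $m=\infty$ we have $\E Y=uS$ and $\E U=\E Y-\Var Y=u^2Q$. For $m<\infty$ put $x_j=uw_j/m$. One given detector, respectively two given detectors, stay silent with probability
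\[
G_1=\prod_j(1-x_j)=e^{-uS/m},\qquad G_2=\prod_j(1-2x_j)=G_1^2\prod_j(1-y_j),\qquad y_j=\frac{x_j^2}{(1-x_j)^2},
\]
where $j$ runs over the active molecules. Hence $\E Y=m(1-G_1)=uF(S)$ and $\Var Y=m(m-1)G_2+mG_1-m^2G_1^2$. It follows that
\[
\E U=mG_1(1-G_1)-\Var Y=m(m-1)\,G_1^2\Big(1-\prod_j(1-y_j)\Big).
\]
Now $y_j=(uv_j/m)^2(1+O(u/m))$ and $1-\prod_j(1-y_j)=\sum_jy_j+O((\sum_jy_j)^2)$. So the last bracket equals $(u/m)^2(Q+O(nu/m)+O((nu/m)^2))$. This proves (ii).

The count $Y$ is a function of the independent outcomes of the molecules. Deleting one molecule lowers $Y$ by $0$ or $1$, and these decrements sum to at most $Y$. Such a self-bounding function satisfies $\log\E e^{s(Y-\E Y)}\le(e^s-1-s)\E Y$ for all real $s$ \citep[Theorem~6.12]{blm}. Since $\E Y\le\rho\mu$, this completes (i).

For (iii), first let $\mu\ge1$, and put $X=Y-\E Y$, $X'=Y'-\E Y$. Up to an additive constant,
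\[
U=\Big(\frac12-\frac{\E Y}m\Big)(X+X')-\frac{XX'}m-\frac{(X-X')^2}2 .
\]
Part (i) with $s=\pm\mu^{-1/2}$ gives $\E X^8\le C\mu^4$. Hence $\E(U-\E U)^4\le C\mu^4$, which implies both bounds. If $\mu<1$, let $K$ be the number of photons in the two pulses. Then $U=0$ if $K\le1$, and always $|U|\le CK^2$. Since $\P(K=j)\le(2\rho\mu)^j/j!$, both $\E U^2$ and $\E U^4$ are at most $C\mu^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:stairs}]
If cell $b$ contains a jump, then $d_{b-1}-d_{b+1}\ge G((b-1)\delta)-G(b\delta)\ge1$, so $b$ is flagged. If the cells $b-1,b,b+1$ contain no jump, then $d_{b-1}=d_{b+1}$, so $b$ is not flagged. The other claims follow from these two.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We choose $\eta<1/4$ first, then $c_0$ and $A_1$, and then $A_2$, all depending only on $\rho$. By monotonicity of $\mathcal R$, it suffices to treat $B=AB^*$ for a large constant $A$, which is chosen last and may differ between the three cases in the definition of $\widehat N$. Constants written as $c,C$ do not depend on $A$. Those hidden in $O(\cdot)$ and $o(\cdot)$ in Steps 2--4 may do so.

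\paragraph{Step 1: Level estimates.}
Condition on the bleaching times. Consider a fixed set of $j$ half bins, containing $K=jt_1/2$ pulses, and put $\xi=(\bar Y-\E\bar Y)/u$. Since $Ku\ge2jA_1nL$, Lemma~\ref{le:moments}(i) and Chernoff's bound give
\begin{equation}\label{eq:xi}
\E e^{s\xi}\le e^{\sigma^2s^2}\quad(|s|\le2jA_1nL),\qquad \P(|\xi|>y)\le2e^{-y^2/(4\sigma^2)}\quad(0\le y\le1),
\end{equation}
where $\sigma^2=\rho/(2jA_1L)$. For small $c_0$ we have $1/2\le F'\le2$ and $|F''|\le1$ on $[-2,2\rho n+2]$. So if $|\xi|\le1$, the level estimate is within $2|\xi|$ of a number between the smallest and the largest value of $S$ on these pulses. If in addition $S$ is constant on them, the error of the level estimate is
\begin{equation}\label{eq:lin}
\xi/F'(S)+O(\xi^2),
\end{equation}
with an absolute constant.

There are at most $n^3$ bins and, when Lemma~\ref{le:stairs} applies, at most $n+1$ plateaus. Given the bleaching times, the second halves of the bins are independent of the first halves, which determine the plateaus. Also $n\delta_1\to0$, because $\delta_1\le CnL/B$. For large $A_1$, the following therefore holds with probability $1-o(1)$:
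\begin{equation}\label{eq:good}
\text{all }T_j\in(\delta_1,2L],\quad\text{and}\quad|\xi|\le\eta/4\text{ for all first halves and all plateaus.}
\end{equation}
On this event Lemma~\ref{le:stairs} applies to $G=S$. Every bleaching time lies in a transition, every transition contains one, and at most $3n$ bins are flagged. Moreover $|\widehat H_a-H_a|\le\eta$, where $H_a$ is the sum of the $v_j$ of the molecules that bleach in transition $a$.

\paragraph{Step 2: The cases without hybridization.}
The $T_j$ are independent with densities at most $\Lambda$. Let $\rho<2$. The probability that some $k+1$ of them lie within a distance $4k\delta_1$ is at most $Cn(n\delta_1)^k\le CA^{-k}$. Otherwise each transition contains at most $k$ molecules. Since $(k-1)\rho<k$, the intervals $[j,j\rho]$, $1\le j\le k$, are disjoint. For small $\eta$ we get $\widehat N=N$.

Let $\rho\ge2$ and $g\le g_0$. Call two bleaching times a \textit{close pair} if they are less than $4\delta_1$ apart. Then $\widehat N=N$ on \eqref{eq:good} unless there is a close pair, which has probability at most $Cn^2\delta_1\le Cg_0^\kappa/A$. In both cases a large $A$ completes the proof.

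It remains to show, for $\rho\ge2$ and a large fixed $A$, that the hybrid estimator has error probability at most $\alpha/2+o(1)$ as $g\to\infty$, uniformly in the other parameters. This determines $g_0$. In this regime
\[
\delta_1\asymp\frac{g^\kappa}{An^2},\qquad\delta_2\asymp\frac{g^{\kappa-1}}A ,
\]
with constants independent of $A$. The number of windows is $O(\ell g^{1-\kappa})=o(g)$. Since $uL/\ell\le g/n\le1$, we have $t_2/t_1\ge A_2n/(8A_1)\ge6n$ if $A_2\ge48A_1$. So at least half of the bins in every window are unflagged.

\paragraph{Step 3: The second staircase.}
We exclude three events, whose probabilities are bounded by union bounds.
\begin{itemize}
\item Three bleaching times lie within a distance $8\delta_1$. This has probability $O(n^3\delta_1^2)=O(g^{2\kappa}/n)=o(1)$.
\item A close pair has a member outside $(\delta_2,\ell]$. This has probability $O(n^2\delta_1(\delta_2+e^{-\ell}))=O(g^{2\kappa-1})=o(1)$.
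\item An interval of length $5k\delta_2$ contains $k+1$ disjoint close pairs. This has probability at most
\[
Cn^2\delta_1\,(n^2\delta_1\delta_2)^k\le CA^{-2k-1}g^{(2k+1)\kappa-k}=CA^{-2k-1}.
\]
\end{itemize}
Fix $A$ so that the last bound is at most $\alpha/2$.

Now every transition contains one or two molecules. Put $e_a=0$ in the first case, and $e_a=2v_jv_{j'}\ge2$ if it contains the molecules $j$ and $j'$. Define the deficit $D(\tau)=\sum_{a:\,\theta_a>\tau}e_a$. For every pulse $i$ in an unflagged bin,
\[
D(\tau_i)=\sum_{a:\,\theta_a>\tau_i}H_a^2-Q(\tau_i).
\]
Let $d_q$ be the average of $D(\tau_i)$ over the pulses used for $\hat d_q$. Steps 4 and 5 show that, outside a further event of probability $o(1)$,
\begin{equation}\label{eq:acc}
|(\hat d_q-\hat d_{q'})-(d_q-d_{q'})|\le\eta\qquad\text{whenever } q<q'\le q+3k+1.
\end{equation}

\paragraph{Step 4: There are few short plateaus.}
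Let $\phi(x)=\min\{1,5\delta_1/x\}$. We claim that, with probability $1-o(1)$, every union $\mathcal I$ of $3k+3$ consecutive windows satisfies
\begin{equation}\label{eq:gaps}
\sum_{T<T'\text{ consecutive bleaching times in }\mathcal I}\phi(T'-T)\le20L/\ell .
\end{equation}
Fix $\mathcal I$ and put $\nu=\lceil2n\Lambda|\mathcal I|\rceil$, so that $\nu\ge cn^{1/3}/A$. By Chernoff's bound, $\mathcal I$ contains more than $\nu$ bleaching times with probability at most $e^{-c\nu}=o(1/g)$.

Given the history up to a bleaching time, the gap to the next one is infinite or exponential with rate at most $n\Lambda$. So the sum of $\phi$ over the $\nu$ gaps following the first bleaching time in $\mathcal I$ is stochastically dominated by $\sum_{i\le\nu}\phi(E_i)$, with independent exponential $E_i$ of rate $n\Lambda$. As $\E\phi(E_i)=O(n\delta_1L)$, this sum has mean $\bar\mu=O(n^2\delta_1\delta_2L)=O(g^{-1/9}L)$.

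A sum of independent $[0,1]$-valued variables with mean $\bar\mu$ exceeds $y$ with probability at most $(e\bar\mu/y)^y$. For $y=20L/\ell\ge10$ this is $O((\ell g^{-1/9})^{10})=o(1/g)$. A union bound over the $o(g)$ choices of $\mathcal I$ proves the claim.

Fix $q<q'\le q+3k+1$. Let $\Pi$ be the set of plateaus adjacent to a transition whose right end lies in the windows $q,\dots,q'$. Let $j_\pi$ be the number of bins of the plateau $\pi$. A plateau between consecutive bleaching times $T<T'$ has $j_\pi\ge\max\{1,(T'-T)/\delta_1-4\}$, and hence $1/j_\pi\le\phi(T'-T)$. For all but two plateaus in $\Pi$, both $T$ and $T'$ lie in the windows $q-1,\dots,q'$. By \eqref{eq:gaps}, $\sum_{\pi\in\Pi}1/j_\pi\le24L/\ell$. In the notation of \eqref{eq:xi},
\begin{equation}\label{eq:V}
V:=\sum_{\pi\in\Pi}\sigma_\pi^2\le\frac{12\rho}{A_1\ell}.
\end{equation}

\paragraph{Step 5: Proof of \eqref{eq:acc}.}
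Condition on the bleaching times and on the first halves of all bins, and assume that they have the properties established above. The error in \eqref{eq:acc} is
\begin{equation}\label{eq:dec}
\sum_ac_a(\widehat H_a^2-H_a^2)-W_q+W_{q'},
\end{equation}
where $W_q$ is the average of $\widehat Q-Q$ over the pairs in window $q$. The coefficient $c_a\in[0,1]$ is the fraction of the pairs in window $q$ that precede $a$, minus the same fraction for $q'$. It vanishes unless $\theta_a$ lies in the windows $q,\dots,q'$. Thus the errors of all distant heights cancel.

On \eqref{eq:good}, we use \eqref{eq:lin} and $H_a\le4\rho$ to bound the absolute value of the sum in \eqref{eq:dec} by
\[
\Big|\sum_{\pi\in\Pi}c'_\pi\xi_\pi\Big|+C\sum_{\pi\in\Pi}\tilde\xi_\pi^2,\qquad\tilde\xi_\pi=\xi_\pi\mathbf 1\{|\xi_\pi|\le1\},
\]
where the $c'_\pi$ are fixed by the conditioning, $|c'_\pi|\le C$, and $C$ depends only on $\rho$. The $\xi_\pi$ are independent. By \eqref{eq:xi} and \eqref{eq:V}, with $s$ a small multiple of $\eta A_1\ell$, the first term exceeds $\eta/4$ with probability at most $2\exp(-c\eta^2A_1\ell)$.

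The tail bound in \eqref{eq:xi} gives $\E\exp(\tilde\xi_\pi^2/(8\sigma_\pi^2))\le3$. By convexity, $\E\exp(\sum_\pi\tilde\xi_\pi^2/(8V))\le3$. So the second term exceeds $\eta/4$ with probability at most $3\exp(-c\eta A_1\ell)$. For large $A_1$, both probabilities are at most $3e^{-\ell}\le3/g$.

Next, $W_q$ is an average of $K\ge t_2/8\ge A_2n^2\ell/(8u^2)$ independent terms. On an unflagged bin $|\widehat S_b-S|\le\eta$. Since $Qu/m\le Cc_0$, Lemma~\ref{le:moments}(ii) gives $|\E\widehat Q-Q|\le Cc_0$, which is at most $\eta/8$ for small $c_0$. The Fuk--Nagaev inequality \citep[Corollary~1.8]{n79} states that independent centred variables satisfy
\[
\P\Big(\Big|\sum_iX_i\Big|\ge y\Big)\le2\exp\Big(-\frac{cy^2}{\sum_i\E X_i^2}\Big)+\frac C{y^4}\sum_i\E X_i^4,
\]
with absolute constants. Together with Lemma~\ref{le:moments}(iii) it yields
\[
\P(|W_q|>\eta/4)\le2\exp\Big(-\frac{c\eta^2Ku^2}{n^2}\Big)+\frac{C(n^2u^2+n^4u^4)}{\eta^4u^8K^3}\le2e^{-c\eta^2A_2\ell}+\frac C{n^2}.
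\]
For large $A_2$ this is at most $C/g$. A union bound over the $o(g)$ pairs $(q,q')$ proves \eqref{eq:acc}.

\paragraph{Step 6: Counting the mergers.}
By \eqref{eq:acc} and Step 3, Lemma~\ref{le:stairs} applies to $G=D$. Each run of windows contains between $1$ and $k$ jumps, since $k+1$ jumps would give the third event of Step 3. Now $N$ is the number of transitions plus the number of jumps of $D$. For $k=1$ this proves $\widehat N=N$.

Let $k>1$ and fix a run. It has at most $3k$ windows, so by \eqref{eq:acc} $\hat e$ is within $\eta$ of the total jump of $D$ in the run. Let $P^*$ be the set of its transitions that contain two molecules. As $v_j-w_j\le\rho^2/n$, the true brightnesses form an explanation with $|P^*|\le k$ mergers.

Suppose that another explanation has a set $P$ of mergers with $|P|<|P^*|$. Compare the products in the two explanations, counting the product of a single molecule as $0$. Use $ww'=((w+w')^2-(w-w')^2)/4$.
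\begin{itemize}
\item For $a\in P\cap P^*$, the fitted product exceeds the true one by at most $(\rho-1)^2/4+C\eta$.
\item For $a\in P\setminus P^*$, the true brightness is at most $\rho$, so the fitted product is at most $\rho^2/4+C\eta$.
\item For $a\in P^*\setminus P$, the true product is at least $1$.
\end{itemize}
The two sums of products differ by at most $2\eta$. Also $|P^*\setminus P|\ge|P\setminus P^*|+1$ and $|P|\le k-1$. Therefore
\[
1\le|P\cap P^*|\,\frac{(\rho-1)^2}4+|P\setminus P^*|\,\frac{\rho^2-4}4+C\eta\le\frac{k-1}4\max\{(\rho-1)^2,\rho^2-4\}+C\eta ,
\]
where $C$ depends only on $\rho$. By \eqref{eq:k}, this is impossible for small $\eta$. Hence every run receives the correct number of mergers, and $\widehat N=N$.\hfill$\Box$

\subsection{Tools for the lower bounds}

A \textit{configuration} $\omega$ is a finite multiset of pairs (brightness, bleaching time). We write $|\omega|$ for its size. Fix a pulse rule, and let $P_\omega$ be the law of the data given $\omega$. Any auxiliary randomization can be conditioned on. Let $n_0=\lfloor c_1n\rfloor$, where $c_1>0$ is fixed, and let $s_0$ be a fixed integer. Constants in this subsection may depend on $c_1,s_0,\rho$. Put
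\[
\eps_l=\frac nB\Big(\frac{n^2}r\Big)^{l-1},\qquad l=1,2,3.
\]
The first lemma shows that a dose of order at least $\eps_l$ is needed to notice a bounded change in the $l$th power sum of the brightnesses. Its proof uses the Krawtchouk expansion of the Poisson binomial distribution, cf.\ \citet{roos}.

\begin{lem}\label{le:pulse}
Let $l\in\{1,2,3\}$. Let $\cA,\cA'$ be multisets in $[1,\rho]$ of size at most $s_0$ whose power sums of orders $1,\dots,l-1$ agree. Add to both the same further molecules, including $2n_0$ of brightness $1$. Let $P,P'$ be the resulting laws of the outcome of one pulse of any strength $u\le p$. Then there is a law $\widetilde P$ with
\[
\TV(\widetilde P,P')\le Cue^{-cn},\qquad\chi^2(\widetilde P\,\|\,P)\le\frac{Cu}{B\eps_l}.
\]
\end{lem}

\begin{proof}
First let $m=\infty$, and let the common part consist of exactly $n_0$ molecules of brightness $1$. Write generating functions in the variable $1+z$. By Newton's identities, that of $P'-P$ is
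\[
(1+uz)^{n_0}\sum_{l\le j\le s_0}b_j(uz)^j,\qquad|b_j|\le C.
\]
Let $\psi_j$ be the signed measure with generating function $z^j(1+uz)^{n_0}$. For independent Bernoulli($u$) variables $x_1,\dots,x_{n_0+j}$, the function
\[
\binom{n_0+j}{j}^{-1}\sum_{|I|=j}\ \prod_{i\in I}\frac{x_i-u}{u(1-u)}
\]
depends only on $\sum_ix_i$. It is the density of $\psi_j$ with respect to $\Bin(n_0+j,u)$, because $\E[(1+z)^{x_i}(x_i-u)]=u(1-u)z$. By orthogonality, its second moment is $\binom{n_0+j}j^{-1}(u(1-u))^{-j}\le C(nu)^{-j}$.

On $\{y\le3n_0/4\}$ we have $\Bin(n_0+j,u)\le4^j\Bin(n_0,u)\le4^j2^{s_0}P$ pointwise. Consequently
\[
\sum_{y\le3n_0/4}\frac{(P'(y)-P(y))^2}{P(y)}\le C\sum_{l\le j\le s_0}\frac{u^{2j}}{(nu)^j}\le C\Big(\frac un\Big)^l .
\]
On $\{y\ge2n_0/3\}$ we have $\Bin(n_0,u)\le(2u)^3\Bin(n_0,1/2)$. So $P$ and $P'$ give mass at most $Cu^3e^{-cn}$ to $\{y>3n_0/4\}$. The law $\widetilde P=P'(\,\cdot\mid y\le3n_0/4)$ thus satisfies the total variation bound and $\chi^2(\widetilde P\|P)\le C(u/n)^l$.

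In general, set aside $n_0$ molecules of brightness $1$, and reveal the outcomes of all other common molecules. Let $f$ be the fraction of detectors that these leave silent, with $f=1$ if $m=\infty$. Then $\E f\le e^{-n_0u/m}$. Given the revealed outcomes, the number of remaining photons that land on silent detectors follows the model above, with $uf$ in place of $u$. The observation is obtained from this number and the revealed outcomes by a Markov kernel that does not depend on $\cA$ or $\cA'$. Apply the construction above conditionally. By data processing,
\[
\chi^2(\widetilde P\|P)\le C\Big(\frac un\Big)^l\E f^l\le C\Big(\frac un\Big)^le^{-n_0u/m}.
\]
Finally, $u^{l-1}e^{-n_0u/m}\le C\min\{p,m/n\}^{l-1}=C(r/n)^{l-1}$.
\end{proof}

The next lemma adapts the second moment method for mixtures (see \citet{is03}) to adaptively chosen pulses.

\begin{lem}\label{le:mix}
Let $B\le n^4$. Let $\omega_0$ contain $2n_0$ molecules of brightness $1$ with bleaching times larger than $1$. Let the random configuration $\omega$ arise from $\omega_0$ by removing at most $s_0$ and adding at most $s_0$ molecules, all with bleaching times in $[0,1]$. Let $K_1,K_2,K_3\subset[0,1]$ be finite unions of intervals, depending on $\omega$, with the following property. Whenever the multisets of active brightnesses of $\omega$ and $\omega_0$ differ at a dose $\tau$, there is an $l$ such that $\tau\in K_l$ and their power sums of orders $1,\dots,l-1$ agree. Put
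\[
f_\omega=\sum_{l=1}^3\eps_l^{-1/2}\,\mathbf 1_{K_l+[0,1/B]} .
\]
If $\omega'$ is an independent copy of $\omega$, then
\[
\TV(\E P_\omega,P_{\omega_0})\le\Big(\E\exp\Big(C\int f_\omega f_{\omega'}\,d\tau\Big)-1\Big)^{1/2}+\frac1n .
\]
\end{lem}

\begin{proof}
Define $\widetilde P_\omega$ by using the law from Lemma~\ref{le:pulse} in each pulse in which the active brightnesses differ. These pulses have total strength at most $B+1$. Hence $\TV(\widetilde P_\omega,P_\omega)\le C(B+1)e^{-cn}\le1/n$.

Fix $\omega$ and $\omega'$. Let $Z_i,Z_i'$ be the conditional likelihood ratios of pulse $i$ under $\widetilde P_\omega,\widetilde P_{\omega'}$, relative to $P_{\omega_0}$. They have conditional mean $1$ under $P_{\omega_0}$. If $\tau_i\in K_l$, then $f_\omega\ge\eps_l^{-1/2}$ on $[\tau_i,\tau_{i+1}]$, an interval of length $u_i/B\le1/B$. By the Cauchy--Schwarz inequality and Lemma~\ref{le:pulse},
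\[
\E_{\omega_0}[Z_iZ_i'\mid\text{past}]=1+\E_{\omega_0}[(Z_i-1)(Z_i'-1)\mid\text{past}]\le\exp\Big(C\int_{\tau_i}^{\tau_{i+1}}f_\omega f_{\omega'}\Big).
\]
The right-hand side is determined by the past. So $\prod_{i\le t}Z_iZ_i'\cdot\exp(-C\int_0^{\tau_{t+1}}f_\omega f_{\omega'})$ is a supermartingale, and
\[
\E_{\omega_0}\prod_{i\le t}Z_iZ_i'\le\exp\Big(C\int_0^\infty f_\omega f_{\omega'}\Big).
\]
Averaged over $\omega,\omega'$, the left-hand side equals $1+\chi^2(\E\widetilde P_\omega\|P_{\omega_0})$ for the first $t$ pulses. Use $\TV\le\sqrt{\chi^2}$ and let $t\to\infty$.
\end{proof}

\paragraph{The prior.}
Fix a finite set $\mathcal W\subset[1,\rho]$ containing $1$. From now on $\omega$ is the Poisson configuration in which, for each $w\in\mathcal W$, the bleaching times of the molecules of brightness $w$ have intensity $ne^{-\tau}/(2|\mathcal W|)$. This is a mixture of specimens with all $\lambda_j=1$. Take $c_1=1/(16|\mathcal W|)$. Except with probability $O(e^{-cn})$, we have $|\omega|\le n$, and $2n_0$ molecules of brightness $1$ survive dose $1$. We absorb this exceptional probability into the error terms below.

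\begin{lem}\label{le:shift}
Let $X^0,X^1$ be random configurations, independent of $\omega$, of fixed sizes $j$ and $j+1$. Suppose that
\begin{enumerate}
\item[(i)] the laws of $\omega+X^0$ and $\omega+X^1$ are within $\zeta$ of the law of $\omega$ in total variation;
\item[(ii)] for every pulse rule, the joint laws of $(|\omega|,\text{data})$ under the configurations $\omega+X^0$ and $\omega+X^1$ are within $\zeta$ of each other.
\end{enumerate}
Then $\mathcal R(B)\ge1-3\zeta-o(1)$.
\end{lem}

\begin{proof}
Take any estimator, and let $\Delta=\widehat N-|\omega|$ when the data come from $\omega$. By (i), the law of $\widehat N-|\omega|-j$ is within $\zeta$ of that of $\Delta$ when the data come from $\omega+X^0$. It is within $\zeta$ of that of $\Delta+1$ when they come from $\omega+X^1$. By (ii),
\[
\P(\Delta=0)=\P(\Delta\le0)-\P(\Delta+1\le0)\le3\zeta.\qedhere
\]
\end{proof}

A \textit{pattern} is a list of \textit{groups}, each a non-empty multiset in $\mathcal W$, with at most $s_0$ molecules in total. Let $1/B\le\delta_1\le\delta_2\le1/4$. These two scales will be chosen anew below. To \textit{plant} the pattern, draw an anchor $z$ uniformly from $[0,1/4]$. For each group $\gamma$, draw a position $y_\gamma$ uniformly from $[z,z+\delta_2]$. The first molecule of the group bleaches at $y_\gamma$, and the others bleach at uniform times in $[y_\gamma,y_\gamma+\delta_1]$. All draws are conditionally independent.

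\begin{lem}\label{le:plant}
Let $X$ be a planted pattern, independent of $\omega$. For a non-empty set $I$ of its molecules, with $j_\gamma$ members in group $\gamma$, put
\[
E_I=\frac1{\delta_2}\prod_{\gamma:\,j_\gamma\ge1}n\delta_2\,(n\delta_1)^{j_\gamma-1}.
\]
Then the laws of $\omega+X$ and $\omega$ are within $C\max_IE_I^{-1/2}$ in total variation. If $n\delta_2\ge1$ and the pattern consists of single molecules and $j\ge1$ pairs, then
\begin{equation}\label{eq:EI}
\min_IE_I\ge\min\big\{n,\ n^2\delta_1,\ n^2\delta_1(n^2\delta_1\delta_2)^{j-1}\big\}.
\end{equation}
\end{lem}

\begin{proof}
Let $\varphi$ be the density of $X=(X_1,\dots,X_s)$ with respect to the $s$-fold product of the intensity measure of $\omega$. Let $\varphi_I$ be its marginal densities. By the multivariate Mecke equation \citep[Theorem~4.4]{lp}, the law of $\omega+X$ has the density $Z(\omega)=\sum\varphi(x_1,\dots,x_s)$ with respect to that of $\omega$. The sum runs over ordered tuples of distinct points of $\omega$.

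Thus $\E Z(\omega)^2=\E Z(\omega+X)$. Sort the terms of $Z(\omega+X)$ by the set $I$ of coordinates that are filled with points of $X$, and apply the Mecke equation to the other coordinates. The empty set contributes $1$. Hence $\E Z(\omega)^2-1\le C\max_{I\ne\emptyset}\|\varphi_I\|_\infty$.

To bound $\varphi_I$, choose in each group met by $I$ a representative from $I$, namely the first molecule if it belongs to $I$. Consider the differences between the first representative and the other representatives, and between each further molecule of $I$ and its representative. Their joint Lebesgue density is bounded by a product with a factor $1/\delta_2$ for each difference of the first kind and $1/\delta_1$ for each of the second kind. Given the differences, the time of the first representative has density at most $4$, because of the anchor. The intensity is at least $cn$ on $[0,1]$, so $\|\varphi_I\|_\infty\le C/E_I$.

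For \eqref{eq:EI}, note that $E_I\ge n$ if $I$ contains no complete pair, and $E_I\ge n^2\delta_1(n^2\delta_1\delta_2)^{i-1}$ if it contains exactly $i\ge1$ complete pairs.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\beta\in(0,1)$ be a small constant. No constant $C$ below depends on $\beta$. We verify the conditions of Lemma~\ref{le:shift} with $\zeta=C\beta^{1/4}+o(1)$, for $B=\beta B^*/L$ in part (b) and for $B=\beta B^*$ in part (a). The theorem then follows by monotonicity of $\mathcal R$.

\paragraph{Part (b).}
We construct two patterns with the same number of groups and the following properties. Corresponding groups have equal total brightness. The sums of all squared brightnesses are equal. The second pattern has one molecule more than the first. In the table, $h=(1+\rho)/2$.
\begin{center}
\begin{tabular}{llll}
\toprule
Case & Number of groups & First pattern & Second pattern\\
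\midrule
$\rho<2$ & $1$ & $k$ copies of $1+1/k$ & $k+1$ copies of $1$\\
 & $j_0$ & $\{h,h\}$ & $\{h-d,h+d\}$\\
\midrule
$\rho\ge2$, \ $k(\rho-1)^2\ge4$ & $1$ & $\{2\}$ & $\{1,1\}$\\
 & $k$ & $\{h,h\}$ & $\{h-k^{-1/2},h+k^{-1/2}\}$\\
\midrule
$\rho\ge2$, \ $k(\rho^2-4)\ge4$ & $k+1$ & $\{2\}$ & $\{1,1\}$\\
 & $k$ & $\{\sqrt{1+1/k},\sqrt{1+1/k}\}$ & $\{2\sqrt{1+1/k}\}$\\
\bottomrule
\end{tabular}
\end{center}
In the first case $2j_0d^2=1+1/k$, and the integer $j_0$ is so large that $d\le(\rho-1)/2$. By \eqref{eq:k}, one of the cases applies, and all its brightnesses lie in $[1,\rho]$. Let $\mathcal W$ be the set of these brightnesses. Let $X^0,X^1$ be the two patterns, planted with the same anchor and group positions.

Condition on $\omega,X^0,X^1$. Outside $K_1=\bigcup_\gamma[y_\gamma,y_\gamma+\delta_1]$, each group is entirely active in both patterns or entirely bleached in both, so the first power sums agree. Outside $K_2=[z,z+2\delta_2]$, the second power sums agree too. Lemma~\ref{le:mix} applies with $K_3=[0,1]$, and
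\[
\int f^2\le C\Big(\frac{\delta_1}{\eps_1}+\frac{\delta_2}{\eps_2}+\frac1{\eps_3}\Big).
\]
Choose $\delta_1=\sqrt\beta\,\eps_1$. We have $1/\eps_3\le B/n^3\le\beta$. So condition (ii) holds as soon as $\delta_2\le\beta\eps_2$. We now choose such a $\delta_2$ and check condition (i).

If $\rho<2$, then $k\ge2$ and $B=\beta n^{2+1/k}$. Take $\delta_2=n^{-1/2}\le n^{-1/k}\le\beta\eps_2$. We have $n\delta_1=\beta^{-1/2}n^{-1/k}\le1$. In $E_I$, every factor with $j_\gamma\le2$ is at least $1$. At most one group has $j_\gamma>2$, and always $j_\gamma\le k+1$. Hence $E_I\ge n(n\delta_1)^k=\beta^{-k/2}$.

If $\rho\ge2$, then $B=\beta n^3g^{-\kappa}$. Take $\delta_2=g^{\kappa-1}/4$, so that $\delta_2/\eps_2=\beta r/(4g)\le\beta$ and $n\delta_2\ge1$ by \eqref{eq:g}. Both patterns have at most $k+1$ pairs. Moreover,
\[
n^2\delta_1=\beta^{-1/2}g^\kappa,\qquad n^2\delta_1(n^2\delta_1\delta_2)^k=4^{-k}\beta^{-(k+1)/2}.
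\]
By \eqref{eq:EI}, $E_I\ge c\beta^{-1/2}$. In both cases Lemma~\ref{le:plant} gives condition (i).

\paragraph{Part (a).}
At the larger budget, a comparison of two fixed configurations no longer suffices. We therefore hide each close pair among many single steps, and the altered pattern among many unaltered ones.

Let $\mathcal W=\{1,\sqrt2,2,2\sqrt2\}$ and $B=\beta n^3Lg^{-1/3}$. Put
\[
\delta_1=\sqrt\beta\,L\,\eps_1=\frac{g^{1/3}}{\sqrt\beta\,n^2},\qquad\delta_2=\frac{g^{-2/3}}4,\qquad M=\lceil g^{1/100}\rceil .
\]
By \eqref{eq:g},
\begin{equation}\label{eq:scales}
\frac{\delta_2}{\eps_2}=\frac{\beta rL}{4g}\le\beta\ell,\qquad\eps_2\ge n\eps_1,\qquad\frac1{\eps_3}=\frac{\beta r^2L}{n^2g^{1/3}}\le\frac{2L}{n^{1/3}}.
\end{equation}
Let $X^0$ consist of $M$ independently planted copies of the first pattern in \eqref{eq:pattern}, with anchors $z_1,\dots,z_M$. To obtain $X^1$, choose $\iota$ uniformly from $\{1,\dots,M\}$ and replace copy $\iota$ by the second pattern, keeping its anchor and group positions.

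\smallskip\noindent\textit{Condition (i).}
By Lemma~\ref{le:plant}, planting the first pattern changes the law of $\omega$ by at most $C\beta^{1/4}g^{-1/6}$. Since $n^4\delta_1^2\delta_2=1/(4\beta)$, planting the second changes it by at most $C\beta^{1/4}$. Adding the same independent configuration to two random configurations does not increase their distance. By the triangle inequality, the total change is at most $C\beta^{1/4}(Mg^{-1/6}+1)\le C\beta^{1/4}$.

\smallskip\noindent\textit{Condition (ii), closing the gaps.}
We \textit{close} a planted pair by letting both molecules bleach at its group position. In each of the two models we close the pairs one at a time. We claim that each closing changes the law of $(|\omega|,\text{data})$ by at most $Cn^{-1/20}$. There are at most $M+1\le3n^{1/100}$ pairs, so the total change is then $o(1)$.

Condition on $\iota$, and consider a pair $\{w,w\}$ with position $y$ and anchor $z$. Note that $2w\in\mathcal W$. Divide $[z,z+\delta_2]$ into equal intervals with length between $n^{-5/6}$ and $2n^{-5/6}$. This is possible because $\delta_2\ge n^{-2/3}/4$. Let $J$ be the interval containing $y$. Let $\mathcal T$ be the unordered set consisting of $y$ and the bleaching times in $J$ of the molecules of $\omega$ with brightness $2w$.

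Condition further on all anchors, all other planted molecules, $J$, $\mathcal T$, and the rest of $\omega$. This determines $|\omega|$. Conditionally, $y$ equals $t\in\mathcal T$ with probability proportional to $e^t$, hence with probability at most $2/|\mathcal T|$. Let $y'$ be a conditionally independent copy of $y$. Unconditionally, given $J$ and $y$, the number $|\mathcal T|-1$ is Poisson with mean at least $cn|J|$, and each of these points is within $2\delta_1$ of $y$ with probability at most $8\delta_1/|J|$. Therefore
\begin{equation}\label{eq:coll}
\P(|y-y'|\le2\delta_1)\le\E\,\frac{2\,|\mathcal T\cap[y-2\delta_1,y+2\delta_1]|}{|\mathcal T|}\le\frac C{n^{1/6}}+C\delta_1n^{5/6}\le\frac C{n^{1/6}}.
\end{equation}

As reference configuration $\omega_0$, put a closed pair at $\min\mathcal T$ and single molecules of brightness $2w$ at the other points of $\mathcal T$, and keep everything else. It is determined by the conditioning. Whether or not the true pair is closed, its configuration and $\omega_0$ have the same first power sum outside $[y,y+\delta_1]$. They have the same active brightnesses outside $J\cup[y,y+\delta_1]$. So Lemma~\ref{le:mix} applies with $K_1=[y,y+\delta_1]$, $K_2=J$ and $K_3=\emptyset$. For the functions $f,f'$ belonging to $y,y'$, \eqref{eq:scales} gives
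\[
\int ff'\le C\Big(\frac{\delta_1}{\eps_1}\mathbf 1\{|y-y'|\le2\delta_1\}+\frac{\delta_1}{\sqrt{\eps_1\eps_2}}+\frac{|J|}{\eps_2}\Big)\le C\sqrt\beta\,L\,\mathbf 1\{|y-y'|\le2\delta_1\}+\frac{CL}{n^{1/6}}.
\]
By \eqref{eq:coll}, for small $\beta$,
\[
\E\exp\Big(C\int ff'\Big)-1\le Cn^{-1/6+C\sqrt\beta}+CLn^{-1/6}\le n^{-1/10}.
\]
Average the bound of Lemma~\ref{le:mix} over the conditioning, using Jensen's inequality. The laws before and after the closing are both within $Cn^{-1/20}$ of the same reference law. This proves the claim.

\smallskip\noindent\textit{Condition (ii), exchanging one pattern.}
Now all pairs are closed. Condition on $\omega$ and on all anchors and group positions, but not on $\iota$. Take $\omega+X^0$ as the reference. The first power sum of $\omega+X^1$ agrees with that of the reference at all doses. The second agrees outside $[z_\iota,z_\iota+\delta_2]$. Apply Lemma~\ref{le:mix} with $K_1=\emptyset$, $K_2=[z_\iota,z_\iota+\delta_2]$ and $K_3=[0,1]$. For an independent copy $\iota'$ of $\iota$, \eqref{eq:scales} gives
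\[
\int ff'\le C\Big(\frac{\delta_2}{\eps_2}\mathbf 1\{|z_\iota-z_{\iota'}|\le2\delta_2\}+\frac{\delta_2}{\sqrt{\eps_2\eps_3}}+\frac1{\eps_3}\Big)\le C\beta\ell\,\mathbf 1\{|z_\iota-z_{\iota'}|\le2\delta_2\}+o(1).
\]
The event in the indicator has unconditional probability at most $1/M+16\delta_2\le5g^{-1/100}$. Since $\ell\le C(1+\log g)$, we obtain
\[
\E\exp\Big(C\int ff'\Big)-1\le Cg^{-1/100}\big((eg)^{C\beta}-1\big)+o(1)\le C\beta+o(1)
\]
for small $\beta$, uniformly in $g\ge1$. Together with the closing of the gaps, this proves condition (ii).\hfill$\Box$

\subsection{Proof of Proposition~\ref{prop}}

\paragraph{Part (a).}
For the lower bound take $\mathcal W=\{1\}$, $B=\beta n^2$ and $X^0=\emptyset$. Let $X^1$ be one molecule whose bleaching time is uniform on $K_1=[0,\sqrt\beta\,\eps_1]$. Its density with respect to the intensity of $\omega$ is at most $C\sqrt\beta$. So the proof of Lemma~\ref{le:plant} gives condition (i) of Lemma~\ref{le:shift} with $\zeta=C\beta^{1/4}$. Lemma~\ref{le:mix} gives condition (ii) up to $o(1)$, because $\int f^2\le2\sqrt\beta$. All specimens involved have equal brightnesses.

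For the upper bound let $B=An^2$, and use pulses of strength $u=c_0r/n$. All $v_j$ equal some $v\ge1$. Output $0$ if there is no click, and assume $N\ge1$ from now on. Fix a small $\zeta>0$. Let $\widehat S_0$ be the level estimate of the first $\lceil n/(\zeta u)\rceil$ pulses. A molecule bleaches during these pulses with probability at most $C/(\zeta A)$. If none does, Chebyshev's inequality gives $|\widehat S_0-Nv|\le1/10$ with probability at least $1-C\zeta$.

Next divide the trace into blocks of $\lceil\zeta B/u\rceil$ pulses. Let $\hat v$ be the level estimate of the block preceding the last block that contains a click. With probability at least $1-6\Lambda\zeta$, the last molecule is alone for a dose of at least $6\zeta$. It is then the only active molecule throughout the two blocks before the block in which it bleaches. The later of these two contains a click with probability at least $1-e^{-\zeta B}$, in which case $\hat v$ comes from one of them. For each of the two, $\Var(\bar Y/u)\le\rho/(\zeta B)$. So both level estimates are within $1/(10n)$ of $v$, except with probability $C/(\zeta A)$.

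On these events, the integer nearest to $\widehat S_0/\hat v$ is $N$. Choose $\zeta$ small and then $A$ large.

\paragraph{Part (b).}
Add $n-5$ molecules of brightness $1$ to each of the two patterns in \eqref{eq:pattern}. Give the molecules of the patterns the bleaching time $1$, and the others the bleaching time $2$. Pulses with $\sum_iu_i\le B$ then see no bleaching. Lemma~\ref{le:mix} applies with $K_1=K_2=\emptyset$ and $K_3=[0,1]$, and $\int f^2\le2/\eps_3\le2B/n^3$. For small $c$, the two laws of the data are within $1/3$ in total variation. The counts are $n-1$ and $n$, so one of the two error probabilities is at least $1/3$.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Boucheron et~al.(2013)]{blm} Boucheron, S., Lugosi, G., and Massart, P. (2013). \textit{Concentration Inequalities}. Oxford University Press.

\bibitem[Frick et~al.(2014)]{fms14} Frick, K., Munk, A., and Sieling, H. (2014). Multiscale change point inference. \textit{J. R. Stat. Soc. B}, 76:495--580.

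\bibitem[Gribbin et~al.(2026)]{g26} Gribbin, E., Davis, B., Rolfe, D., and Mitchell, H. (2026). An extension to reversible jump Markov chain Monte Carlo for change point problems with heterogeneous temporal dynamics. arXiv:2602.17503.

\bibitem[Gru{\ss}mayer et~al.(2018)]{gyh18} Gru{\ss}mayer, K.~S., Yserentant, K., and Herten, D.-P. (2018). Photons in -- numbers out: Perspectives in quantitative fluorescence microscopy for in situ protein counting. arXiv:1809.02464.

\bibitem[Hummert et~al.(2021)]{h21} Hummert, J., Yserentant, K., et~al. (2021). Photobleaching step analysis for robust determination of protein complex stoichiometries. \textit{Mol. Biol. Cell}, 32.

\bibitem[Ingster and Suslina(2003)]{is03} Ingster, Yu.~I. and Suslina, I.~A. (2003). \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Last and Penrose(2017)]{lp} Last, G. and Penrose, M. (2017). \textit{Lectures on the Poisson Process}. Cambridge University Press.

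\bibitem[Li et~al.(2023)]{li23} Li, W., Li, S., Brown, T.~C., et~al. (2023). Estimation of the number of single-photon emitters for multiple fluorophores with the same spectral signature. arXiv:2306.05614.

\bibitem[Nagaev(1979)]{n79} Nagaev, S.~V. (1979). Large deviations of sums of independent random variables. \textit{Ann. Probab.}, 7:745--789.

\bibitem[Proksch et~al.(2022)]{pwktm} Proksch, K., Werner, F., Keller-Findeisen, J., Ta, H., and Munk, A. (2022). Towards quantitative super-resolution microscopy: Molecular maps with statistical guarantees. arXiv:2207.13426.

\bibitem[Roos(2001)]{roos} Roos, B. (2001). Binomial approximation to the Poisson binomial distribution: The Krawtchouk expansion. \textit{Theory Probab. Appl.}, 45:258--272.

\bibitem[Rubin et~al.(2026)]{r26} Rubin, A.~H., Saha, P., et~al. (2026). Counting quantum emitters by spatial number and brightness analysis. arXiv:2612.06470.

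\bibitem[Sefkow-Werner et~al.(2021)]{sw21} Sefkow-Werner, J., Migliorini, E., Picart, C., Wahyuni, D., Wang, I., and Delon, A. (2021). Combining fluorescence fluctuations and photobleaching to quantify surface density. arXiv:2110.14319.

\bibitem[Sperling et~al.(2012)]{sva12} Sperling, J., Vogel, W., and Agarwal, G.~S. (2012). Sub-binomial light. \textit{Phys. Rev. Lett.}, 109:093601.

\bibitem[Staudt et~al.(2020)]{s20} Staudt, T., Aspelmeier, T., Laitenberger, O., Geisler, C., Egner, A., and Munk, A. (2020). Statistical molecule counting in super-resolution fluorescence microscopy: Towards quantitative nanoscopy. \textit{Statist. Sci.}, 35:92--111.

\bibitem[Ta et~al.(2010)]{t10} Ta, H., Kiel, A., Wahl, M., and Herten, D.-P. (2010). Experimental approach to extend the range for counting fluorescent molecules based on photon-antibunching. \textit{Phys. Chem. Chem. Phys.}, 12:10295--10300.

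\bibitem[Ta et~al.(2015)]{t15} Ta, H., Keller, J., et~al. (2015). Mapping molecules in scanning far-field fluorescence nanoscopy. \textit{Nat. Commun.}, 6:7977.

\bibitem[Tsekouras et~al.(2016)]{ts16} Tsekouras, K., Custer, T.~C., Jashnsaz, H., Walter, N.~G., and Press\'e, S. (2016). A novel method to accurately locate and count large numbers of steps by photobleaching. \textit{Mol. Biol. Cell}, 27:3601--3615.

\bibitem[Ulbrich and Isacoff(2007)]{ui07} Ulbrich, M.~H. and Isacoff, E.~Y. (2007). Subunit counting in membrane-bound proteins. \textit{Nat. Methods}, 4:319--321.

\bibitem[Weston et~al.(2002)]{w02} Weston, K.~D., Dyck, M., Tinnefeld, P., M\"uller, C., Herten, D.-P., and Sauer, M. (2002). Measuring the number of independent emitters in single-molecule fluorescence images and trajectories using coincident photons. \textit{Anal. Chem.}, 74:5342--5349.

\bibitem[Zhang(2026)]{z26} Zhang, O. (2026). Polarization-encoded photon statistics for counting dipole emitters. arXiv:2610.32885.

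\end{thebibliography}

\end{document}
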